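# Minimax Limits of Multi-Layer Node Embeddings and Ranking for Nearly Identical Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Comparing networks is hardest when they are almost the same. Node2vec2rank (n2v2r) ranks nodes by how far they move in the unfolded adjacency spectral embedding (UASE). Its guarantee requires every non-zero singular value of the unfolded mean matrix to be of order $n$, the number of nodes, and this typically fails for nearly identical graphs. We determine how far the requirement can be relaxed.

We consider $2\le K\le n$ independent graphs with independent sub-exponential edges, each with a mean matrix whose non-zero eigenvalues have order $n$. Given a lower bound $\lambda\le n/64$ on the non-zero unfolded singular values, we find the minimax rate for uniformly estimating the population embedding. For $\lambda=0$ it is $K^{1/8}n^{-3/8}$. For two graphs it is
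$$\sqrt{\log n/n}+\min\{n^{-3/8},\lambda^{-3/2}\},$$
which is also the finest difference in Euclidean disparity that a ranking can resolve. The best rate is therefore available exactly when $\lambda\gtrsim(n/\log n)^{1/3}$, far below the noise level $\sqrt n$. An explicit debiased estimator attains these rates without knowing $\lambda$. In contrast, for two graphs and any $\lambda=o(n)$, we give an example on which UASE is suboptimal at every embedding dimension, as is the default consensus ranking of n2v2r.

## 2 Introduction

Networks inferred in related biological states share most of their structure, and differential analysis looks for the small part that they do not share. Mandros et al. proposed n2v2r for this task. It places all graphs in one space using UASE (Jones and Rubin-Delanchy, 2020; Gallagher et al., 2021) and ranks nodes by the distance between their representations. A Borda vote then combines the rankings from several dimensions and metrics.

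Mandros et al. show that the embedding and the distances are uniformly consistent when the unfolded mean matrix $P=(P_1|\cdots|P_K)$ has low rank and all its non-zero singular values are of order $n$. This condition is at odds with the application. If $(P_1|P_2)$ has larger rank than $P_1$, then its smallest non-zero singular value is at most $\|P_1-P_2\|$. Subtle changes thus create small singular values, even when each graph has a strong signal.

Existing theory suggests that small singular values are costly. With a gap of order $n$, UASE has error $O(\sqrt{\log n/n})$ for a fixed number of dense unweighted graphs (Gallagher et al., 2021). For one ill-conditioned graph with smallest eigenvalue $\lambda\ge\log n$, Yan and Levin (2023) prove a minimax lower bound of order $\sqrt{\log n/\lambda}$. For a single weighted graph with constant noise variance, Taing and Levin (2026) bound the cost of surplus dimensions by $n^{-1/4}$, up to logarithms.

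Global comparisons can be more accurate. Brahma et al. (2026) show that, for fixed rank and large enough edge density $\rho$, the smallest detectable squared distance between the eigenspaces of two graphs has order $n^{-3/2}/\rho$. Their result is the closest to ours, and the same scale $n^{-3/2}$ underlies our exponent $3/8$. It concerns one test for two graphs, whereas n2v2r needs every node's position in a joint embedding. Zheng (2025) tests node-level shifts, for a different target defined by aligning unchanged nodes.

Here we show that small singular values caused by similarity between graphs cost much less than the single-graph bounds suggest. We prove matching upper and lower bounds for the embedding over the whole range of gaps and for up to $n$ graphs. We then give the corresponding limits for ranking, and show that no choice of dimension lets UASE reach them for two graphs with a gap $o(n)$.

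## 3 Results

### 3.1 The Estimation Framework

We observe independent symmetric matrices $A_k=P_k+E_k$, $k\in[K]$, with means $P_k$. The class $\mathcal M(n,K,\lambda)$ is defined by Assumptions 1–3 in the Methods section:

- The edges are independent and sub-exponential.
- The non-zero eigenvalues of each $P_k$ have order $n$.
- The non-zero singular values of $P$ are at least $\lambda$. Taking $\lambda=0$ removes this condition.

The target is that of Mandros et al. If $P=U_P\Sigma_PV_P^\top$ is the compact singular value decomposition, then $Y=V_P\Sigma_P^{1/2}$, so that $YY^\top=(P^\top P)^{1/2}$. The row $Y_i^{(k)}$ represents node $i$ in graph $k$. UASE applies the same formula to the $d$ leading singular values of $(A_1|\cdots|A_K)$.

We measure the error of an embedding by
$$L_{\rm emb}(\hat Y)=\inf_W\max_{i,k}\|\hat Y_i^{(k)}-Y_i^{(k)}W\|,$$
where $W$ is orthogonal and both matrices may be padded with zero columns. For graphs 1 and 2, the disparity of node $i$ is $\delta_i=\|Y_i^{(1)}-Y_i^{(2)}\|$. The error of a ranking is the largest difference that it orders wrongly,
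$$L_{\rm rank}=\max\{(\delta_j-\delta_i)_+: i\text{ is ranked before }j\}.$$
Ranking by the Euclidean disparities of $\hat Y$ gives $L_{\rm rank}\le4L_{\rm emb}(\hat Y)$.

The rate that governs the problem is
$$\psi(n,K,\lambda)=\sqrt{\frac{\log n}{n}}+\sqrt{\frac{K}{\bar\lambda^3}}+\sqrt{\frac{K}{n\bar\lambda}},\qquad\bar\lambda=\max\{\lambda,(nK)^{1/4}\}.$$
For $K\le n$, we have $\psi(n,K,0)\asymp K^{1/8}n^{-3/8}$.

### 3.2 A Debiased Unfolded Embedding

Let $U_k$ be an orthonormal eigenbasis for the range of $P_k$, and put
$$\mathcal U=\textstyle\bigoplus_kU_k,\qquad B=(P_1U_1|\cdots|P_KU_K),\qquad S=B^\top B.$$
Then $P=B\,\mathcal U^\top$, so $Y$ equals $\mathcal US^{1/4}$ up to padding and rotation. Each $U_k$ is easy to estimate from its own graph. All the difficulty lies in the matrix $S$, which has only $O(K)$ rows. The weak left singular vectors of $P$ are never needed.

This suggests the following estimator, with a tuning constant $\tau$.

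1. Let $\hat U_k$ contain the eigenvectors of $A_k$ whose eigenvalues exceed $n^{3/4}$ in absolute value. Let $\hat D_k$ be the diagonal matrix of squared row norms of the residual $\hat E_k=A_k(I-\hat U_k\hat U_k^\top)$.
2. Form $\hat B=(A_1\hat U_1|\cdots|A_K\hat U_K)$ and $\hat S=\hat B^\top\hat B-\bigoplus_k\hat U_k^\top\hat D_k\hat U_k$.
3. Obtain $T$ from $\hat S$ by setting to zero all eigenvalues that are at most $\tau\sqrt{nK}$. Return $\tilde Y=(\bigoplus_k\hat U_k)T^{1/4}$.

Embedding each graph first follows Arroyo et al. (2021). Diagonal corrections of Gram matrices appear in Zhang et al. (2022) and Lei and Lin (2023). The estimator uses neither $\lambda$ nor any rank.

**Theorem 1** (Uniform accuracy below the noise level). *Let $\varepsilon>0$, and let $\tau$ be a sufficiently large constant, depending on $\varepsilon$ and the constants in Assumptions 1 and 2. For all large $n$, all $2\le K\le n$, all $\lambda\ge0$ and every model in $\mathcal M(n,K,\lambda)$,*
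$$L_{\rm emb}(\tilde Y)\le C\,\psi(n,K,\lambda)$$
*with probability at least $1-\varepsilon$. The constant $C$ does not depend on $n$, $K$ or $\lambda$.*

The same rate follows for all Euclidean disparities. At nodes whose population embeddings are bounded away from zero, it also holds for the distance between normalized embeddings, which determines the cosine ranking.

### 3.3 Limits for Every Method

**Theorem 2** (Minimax lower bounds). *There is an absolute constant $c>0$ such that the following hold for all large $n$, all $2\le K\le n$ and all $0\le\lambda\le n/64$.*

*(a) For every embedding method, some model of unweighted graphs in $\mathcal M(n,K,\lambda)$ gives $L_{\rm emb}\ge c\,\psi(n,K,\lambda)$ with probability at least $1/4$.*

*(b) For every ranking method, some model of unweighted graphs in $\mathcal M(n,K,\lambda)$ gives $L_{\rm rank}\ge c\,\psi(n,2,\lambda)$ with probability at least $1/4$.*

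*(c) For every ranking method, some model in $\mathcal M(n,K,0)$ gives $L_{\rm rank}\ge cK^{1/8}n^{-3/8}/\sqrt{\log K}$ with probability at least $1/4$.*

Thus $\psi$ is the minimax rate for the embedding, and also for the ranking when $K$ is bounded. With no gap, it is the ranking rate for all $K\le n$ up to a factor $\sqrt{\log K}$. In particular, comparing two given graphs becomes harder, in the worst case, as more graphs join the embedding.

### 3.4 Limits for Node2vec2rank

**Theorem 3** (No dimension makes UASE optimal). *Let $K=2$ and $\lambda=o(n)$. There are models in $\mathcal M(n,2,\lambda)$ such that, with probability tending to one, the Euclidean UASE ranking satisfies*
$$L_{\rm rank}\ge c\min\{(\log n/n)^{1/4},(\log n/\lambda)^{1/2}\}$$
*for all dimensions $d$ simultaneously. The bound also holds for the Borda consensus of the Euclidean and cosine rankings over any set of dimensions $d\ge4$, with ties given their average rank.*

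The last statement covers the n2v2r default $d\in\{4,6,\dots,24\}$. For two graphs, the results compare as follows, up to constants.

| Gap $\lambda$ | Minimax ranking error | Lower bound for UASE |
|---|---|---|
| $0$ to $n^{1/4}$ | $n^{-3/8}$ | $(\log n/n)^{1/4}$ |
| $n^{1/4}$ to $(n/\log n)^{1/3}$ | $\lambda^{-3/2}$ | $(\log n/n)^{1/4}$ |
| $(n/\log n)^{1/3}$ to $\sqrt{n\log n}$ | $\sqrt{\log n/n}$ | $(\log n/n)^{1/4}$ |
| $\sqrt{n\log n}$ to $o(n)$ | $\sqrt{\log n/n}$ | $\sqrt{\log n/\lambda}$ |

## 4 Discussion

For two well-conditioned graphs, UASE needs a gap of order $n$ to be optimal, but the estimation problem does not. A gap of order $(n/\log n)^{1/3}$ gives the same accuracy, and no smaller order does. With no gap at all, the optimal error is below that of UASE by a factor of at least $n^{1/8}$.

The proof outline of Mandros et al. reports the rate $n^{-3/4}\log^{3/2}n$ for fixed $K$. Theorem 2 rules this out even with a gap of order $n$, in agreement with the central limit theorem of Gallagher et al. (2021). The outline takes the smaller of its two error terms to be dominant. Their theorems assert only convergence and are unaffected.

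Our assumptions do not contain theirs, since we require each graph separately to be well conditioned. The bound of Yan and Levin (2023) shows that some such condition is needed for the faster rates. We do not treat sparse graphs or the dependent edges of co-expression networks, and our minimax ranking bounds concern Euclidean disparity. For growing $K$, the ranking rate with a positive gap remains open, as does the factor $\sqrt{\log K}$ with no gap.

## 5 Methods

### 5.1 Model and Assumptions

We condition on the latent positions and allow self-loops. Fix $\alpha\ge2$ and $0<\kappa\le1/32$. Theorem 1 extends to all positive $\alpha$ and $\kappa$ by inclusion of the classes.

**Assumption 1** (Sub-exponential edges). *The entries $(A_k)_{ij}$, for $i\le j$ and $k\in[K]$, are independent and satisfy $\mathbb P(|(A_k)_{ij}|>x)\le2e^{-x/\alpha}$.*

**Assumption 2** (Well-conditioned graphs). *Every non-zero eigenvalue of every $P_k$ has absolute value at least $\kappa n$.*

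**Assumption 3** (Unfolded gap). *Every non-zero singular value of $P$ is at least $\lambda$.*

Assumption 1 holds for Bernoulli edges. It also holds for Gaussian edges with mean in $[0,1]$ and variance at most $1/16$, since these satisfy $\mathbb Ee^{|A|/2}\le2$.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The constants $c,C$ may change between lines. Besides the inequalities of Weyl and Wedin, we use three published bounds.

**(T1)** Let an $n\times n$ symmetric matrix $Z$ have independent centered upper-triangular entries bounded by $b$, with row variance sums at most $v$. Then $\mathbb P(\|Z\|>4\sqrt v+t)\le ne^{-ct^2/b^2}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

**(T2)** For independent, centered, uniformly sub-exponential variables $\xi_e$, we have $\mathbb P(|\sum w_e\xi_e|>t)\le2\exp(-c\min\{t^2/\|w\|_2^2,\,t/\|w\|_\infty\})$ (Vershynin, 2018, Theorem 2.8.2).

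**(T3)** An $N\times p$ matrix $\Xi$ of independent uniform signs, with $p\le N$, satisfies $\|\Xi^\top\Xi/N-I\|\le C\sqrt{p/N}$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.6.1).

### 5.2 Proof of Theorem 1

The entries of $P_k$ are bounded by $2\alpha$. Hence $\|P_k\|\le2\alpha n$ and $\operatorname{rank}P_k\le(2\alpha/\kappa)^2$. The eigenvector equation gives $\|U_k\|_{2\to\infty}\le C/\sqrt n$.

Rotating the columns of any $\hat U_k$ only rotates $\tilde Y$, so we may choose these rotations freely. Let $D_k$ be the diagonal part of $E_k^2$, and put $F=(E_1U_1|\cdots|E_KU_K)$.

**Lemma 1** (Single graphs). *With probability $1-O(1/n)$, the $\hat U_k$ can be rotated so that, for all $k$,*
$$\|\hat U_k-U_k\|_{2\to\infty}\le C\sqrt{\log n}/n,\qquad\|A_k\hat U_k-P_kU_k-E_kU_k\|\le C,$$
$$\|\hat U_k^\top\hat D_k\hat U_k-U_k^\top D_kU_k\|\le C\sqrt n.$$

*Proof.* Truncate the noise at $C\log n$. With probability $1-O(1/n)$ this changes no entry, and it shifts each mean by at most $n^{-2}$. Then (T1), (T2) and a union bound give $\|E_k\|\le C\sqrt n$ and $\|E_kU_k\|_{2\to\infty}\le C\sqrt{\log n}$ for all $k$. We now drop the index $k$.

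By Weyl's inequality, $\hat U$ and $U$ have the same number of columns, the retained eigenvalues $\hat\Lambda$ have absolute value at least $\kappa n/2$, and $\|\hat E\|\le\|E\|$. The eigenvector equation gives
$$Z:=(I-UU^\top)\hat U=(I-UU^\top)E\hat U\hat\Lambda^{-1},$$
so $\|Z\|\le C/\sqrt n$. Substituting $E\hat U=EU(U^\top\hat U)+EZ$, we obtain
$$\|Z\|_{2\to\infty}\le\frac Cn\big(\|EU\|_{2\to\infty}+\|E\|\|Z\|+\|U\|_{2\to\infty}\|E\|\big)\le\frac{C\sqrt{\log n}}n.$$

Rotate $\hat U$ so that $U^\top\hat U$ is positive semidefinite. Its square is $I-Z^\top Z$, so $\|U^\top\hat U-I\|\le C/n$. This proves the first bound and also gives $\|\hat U-U\|\le C/\sqrt n$. The second bound follows from
$$A\hat U-PU-EU=PU(U^\top\hat U-I)+E(\hat U-U).$$

For the third, $\|\hat D\|\le Cn$, so replacing $\hat U$ by $U$ costs at most $C\sqrt n$. The matrix $\hat E-E=P-A\hat U\hat U^\top$ has bounded rank and norm at most $2\|E\|$. Therefore
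$$\|U^\top(\hat D-D)U\|\le\frac Cn\sum_i|\hat D_{ii}-D_{ii}|\le\frac Cn\|\hat E-E\|_F\|\hat E+E\|_F\le C\sqrt n.\qquad\square$$

**Lemma 2** (Noise across graphs). *For every fixed orthogonal projection $\Pi$ of rank $p$, we have $\mathbb E\|\Pi F\|\le C\sqrt{p+K}$. Moreover,*
$$\mathbb E\Big\|F^\top F-\bigoplus_kU_k^\top D_kU_k\Big\|\le C\sqrt{nK}.$$

*Proof.* For unit vectors $x$ and $w$, the quantity $x^\top Fw$ is a linear combination of independent noise entries. The coefficients have squared sum at most $2$ and maximum at most $C/\sqrt n$. Apply (T2) on $1/4$-nets of the range of $\Pi$ and of the domain of $F$. This gives
$$\mathbb P(\|\Pi F\|>2t)\le2\cdot9^{p+CK}e^{-c\min\{t^2,t\sqrt n\}}.$$
Since $p+K\le2n$, the right side is at most $2e^{-ct\sqrt{p+K}}$ for $t\ge C\sqrt{p+K}$. Integrating proves the first claim.

For $I\subseteq[K]$, let $F_I$ be $F$ with the blocks outside $I$ set to zero. The off-diagonal blocks of $F^\top F$ form four times the average of $F_I^\top F_{I^c}$ over all $I$. The matrices $F_I$ and $F_{I^c}$ are independent. Conditioning on $F_I$ and projecting onto its range, which has dimension $O(K)$, gives
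$$\mathbb E\|F_I^\top F_{I^c}\|\le C\sqrt K\,\mathbb E\|F_I\|\le C\sqrt{nK}.$$

An entry of the diagonal block $U_k^\top(E_k^2-D_k)U_k$ has the form $\sum_l\sum_{i\ne j}u_iv_j(E_k)_{il}(E_k)_{lj}$ for unit vectors $u,v$. Each term involves two distinct edges. Each unordered pair of edges occurs at most twice, and different pairs are uncorrelated. The second moment is therefore at most $Cn$. Summing over entries and blocks bounds the expected squared norm of the block-diagonal part by $CnK$. $\square$

The next lemma separates two errors that affect a fourth root differently: an error in the factor $B$, and an additive error in its Gram matrix.

**Lemma 3** (Fourth roots). *Let $S=B^\top B$ and $T\succeq0$. Suppose that $\|\tilde B-B\|\le\beta$ and $\|T-\tilde B^\top\tilde B\|\le\Delta$, where $\beta^2\le\Delta$. Then $\|T^{1/4}-S^{1/4}\|\le C\Delta^{1/4}$. If neither $S$ nor $T$ has an eigenvalue in $(0,\mu)$, then*
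$$\|T^{1/4}-S^{1/4}\|\le C(\beta\mu^{-1/4}+\Delta\mu^{-3/4}).$$

*Proof.* We begin with the second claim. Let $\operatorname{Re}z=\mu/2$, and write $R_S=(z-S)^{-1}$ and $R_T=(z-T)^{-1}$. Every eigenvalue $s$ of $S$ or $T$ satisfies $|z-s|\ge\max\{|z|,s/2\}$. Hence both resolvents have norm at most $1/|z|$, and
$$\|BR_S\|\le\sqrt{2/|z|},\qquad\|R_T\tilde B^\top\|\le\sqrt{2/|z|}+\sqrt\Delta/|z|.$$
The second inequality uses $\|\tilde Bx\|\le\|T^{1/2}x\|+\sqrt\Delta\|x\|$. Insert
$$T-S=\tilde B^\top(\tilde B-B)+(\tilde B-B)^\top B+(T-\tilde B^\top\tilde B)$$
into $R_T-R_S=R_T(T-S)R_S$. This gives
$$\|R_T-R_S\|\le C(\beta|z|^{-3/2}+\Delta|z|^{-2}).$$
By Cauchy's formula, $T^{1/4}-S^{1/4}$ is the integral of $z^{1/4}(R_T-R_S)/(2\pi i)$ down the line $\operatorname{Re}z=\mu/2$. The closing arc contributes nothing, because $R_T-R_S=O(|z|^{-2})$ at infinity. Integrating the bound proves the second claim.

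For the first claim, append the rows $\sqrt\Delta I$ to $B$ and $\tilde B$, replace $T$ by $T+\Delta I$, and take $\mu=\Delta$. This shift changes each fourth root by at most $\Delta^{1/4}$. $\square$

*Proof of Theorem 1.* Let $\Pi$ project onto the range of $B$, which has dimension $O(K)$. By Lemma 1, $\hat B=B+F+R$ with $\|R\|\le C\sqrt K$. Put $\tilde B=B+\Pi F+R$, so that $\hat B=\tilde B+(I-\Pi)F$. Expanding gives
$$\hat B^\top\hat B-\tilde B^\top\tilde B=F^\top F-F^\top\Pi F+R^\top(I-\Pi)F+F^\top(I-\Pi)R.$$
Lemmas 1 and 2, Markov's inequality and $K\le n$ show that, with probability at least $1-\varepsilon$,
$$\|\tilde B-B\|\le\beta:=\sqrt{C_0K},\qquad\|\hat S-\tilde B^\top\tilde B\|\le C_0\sqrt{nK},$$
for a constant $C_0\ge1$. Take $\tau\ge2C_0$. Thresholding moves $\hat S$ by at most $\tau\sqrt{nK}$, so Lemma 3 applies with $\Delta=2\tau\sqrt{nK}$.

If $\lambda^2<4\tau\sqrt{nK}$, then $\bar\lambda\asymp(nK)^{1/4}$, and we use the first bound of Lemma 3.

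Otherwise, we compare eigenvalues using Weyl's inequality. Those of $\hat S$ that correspond to zero eigenvalues of $S$ are at most $\beta^2+C_0\sqrt{nK}\le\tau\sqrt{nK}$, and are removed. The others are at least $\lambda^2/2-\beta^2-C_0\sqrt{nK}\ge\lambda^2/4$. We then use the second bound with $\mu=\lambda^2/4$.

In both cases,
$$\|T^{1/4}-S^{1/4}\|\le C\big(\sqrt K\,\bar\lambda^{-1/2}+\sqrt{nK}\,\bar\lambda^{-3/2}\big).\tag{1}$$
With $\hat{\mathcal U}=\bigoplus_k\hat U_k$, we have
$$\tilde Y-\mathcal US^{1/4}=\hat{\mathcal U}(T^{1/4}-S^{1/4})+(\hat{\mathcal U}-\mathcal U)S^{1/4}.$$
The rows of $\hat{\mathcal U}$ have norm at most $C/\sqrt n$, so (1) bounds the first term by the last two terms of $\psi$. A row $x$ of $\hat{\mathcal U}-\mathcal U$ is supported on a single block $k$. Hence
$$\|xS^{1/4}\|^2\le\|x\|\,\|Bx^\top\|\le\|x\|^2\|P_k\|\le C\log n/n.\qquad\square$$

### 5.3 Proof of Theorem 2

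#### 5.3.1 A Family of Regulatory Networks

Let $m$ be a power of two with $n/8<m\le n/4$, and put $q=m/2$ and $v=(1,-1)^\top$. For $J\le K/2$ and $H\in[-1/4,1/4]^{q\times J}$, define
$$X=\tfrac12\mathbf 1\mathbf 1^\top+H\otimes vv^\top\in[1/4,3/4]^{m\times2J},\qquad\Gamma=H^\top H/q.$$

Take $m$ *regulators* and $m$ *targets*. In graph $k\le2J$, regulator $i$ is joined to each target with probability $X_{ik}$. The remaining *reference* nodes are joined among themselves, with loops, with probability $1$ in graph 1 and $p\in[1/2,1]$ in graph 2. There are no other edges. The non-zero eigenvalues of each graph have absolute value at least $m/4$, so Assumptions 1 and 2 hold.

The columns of $P$ that belong to the three types of node have disjoint supports. We can therefore compute $(P^\top P)^{1/2}$ separately for each type.

*Targets.* Their columns have Gram matrix $X^\top X\otimes\mathbf 1\mathbf 1^\top$. The embeddings of one target across the graphs thus have Gram matrix $(X^\top X/m)^{1/2}$. Moreover,
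$$X^\top X/m=\tfrac14\mathbf 1\mathbf 1^\top+\Gamma\otimes vv^\top,$$
and the two summands have orthogonal ranges. Let $N$ have rows $Y_j^{(2k-1)}-Y_j^{(2k)}$, $k\in[J]$, for a fixed target $j$. Then
$$NN^\top=(8\Gamma)^{1/2}.\tag{2}$$

*Regulators.* Their block has rank one, and regulator $i$ has coordinate $X_{ik}(m/\|X\|_F^2)^{1/4}$ in graph $k$. For $J=1$, the two regulators from row $i$ of $H$ have disparity at least $2|H_i|$, and zero if $H_i=0$.

*Reference nodes.* Their block also has rank one, and their disparity is $(1-p)(1+p^2)^{-1/4}$. We can give it any value in $[0,0.4]$. We always use the same $p$ under all hypotheses being compared.

The non-zero singular values of $P$ are the values $m\sqrt{2\gamma}$ for the non-zero eigenvalues $\gamma$ of $\Gamma$, together with three values that exceed $n/64$. Assumption 3 therefore holds whenever $2\Gamma\succeq(\lambda/m)^2I$.

We use the standard second-moment method. Suppose that laws $\mathbb Q_1,\dots,\mathbb Q_M$ satisfy $\mathbb E_0(d\mathbb Q_\theta/d\mathbb Q_0)^2\le\chi$, and that the events $\mathcal E_\theta$ are disjoint. Two applications of Cauchy–Schwarz give
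$$\frac1M\sum_\theta\mathbb Q_\theta(\mathcal E_\theta)\le\sqrt{\chi/M}.\tag{3}$$

Let $\mathbb Q_0$ correspond to $H_0$, and let $\mathbb Q$ be the mixture over $H=H_0+G$ for a random $G$. Each entry of $H$ governs $4m$ edges. Using $1+x\le e^x$ on each edge, with $G'$ an independent copy of $G$,
$$\mathbb E_0(d\mathbb Q/d\mathbb Q_0)^2\le\mathbb E\exp\Big(\sum_{i,k}w_{ik}G_{ik}G'_{ik}\Big),\qquad w_{ik}=\frac{4m}{1/4-(H_0)_{ik}^2}.\tag{4}$$
We have $w_{ik}\le22m$, and $w_{ik}=16m$ where $H_0$ vanishes. Throughout, we put
$$a^2=\sqrt J\,m^{-3/2}/100.$$

#### 5.3.2 Proof of Part (b)

Take $J=1$, and in this subsection let $\bar\lambda=\max\{\lambda,(2n)^{1/4}\}$. It suffices to prove the bound $c\sqrt{\log n/n}$ in all cases, and the bound $c\bar\lambda^{-3/2}$ when $\bar\lambda\le n^{1/3}$.

For the first bound, let $H_0$ equal $1/4$ on the first $q/2$ rows and zero on the rest. Hypothesis $\theta$ places the value $h=\sqrt{\log n/(32m)}$ in row $\theta$ of the second half. Assumption 3 holds because $2\Gamma\ge1/16$.

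By (4), we may take $\chi=\sqrt n$. Let $\mathcal E_\theta$ be the event that the highest-ranked regulator from the second half comes from row $\theta$. Since $M=q/2$, the average in (3) tends to zero. Outside $\mathcal E_\theta$, the loss under hypothesis $\theta$ is at least $2h$.

For the second bound, put $b=\bar\lambda/m$, so that $a\le b=o(1)$. Let $H_0$ equal $b$ on the first half of the rows and zero on the rest. The alternative fills the second half with independent uniform values $\pm a$. Then $2\Gamma$ equals $b^2$ under the null and $b^2+a^2$ under the alternative. By (2), the two possible target disparities differ by
$$(4b^2+4a^2)^{1/4}-(4b^2)^{1/4}\ge ca^2b^{-3/2}\ge c\bar\lambda^{-3/2}.$$

Place the reference disparity midway between them. The correct order of a fixed target and a fixed reference node now differs between the two hypotheses. By (4),
$$\chi\le\cosh(16ma^2)^{q/2}\le e^{32m^3a^4}<9/8.$$
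Apply (3) to the null and the alternative, with $M=2$. The average probability of the correct order is at most $3/4$. Some model in one of the two hypotheses therefore has the stated loss with probability at least $1/4$. $\square$

#### 5.3.3 Proof of Part (a)

Since $L_{\rm rank}\le4L_{\rm emb}$, part (b) gives the first term of $\psi$, and the whole claim for bounded $K$. We may therefore take $J=\lfloor\varepsilon_0K\rfloor$ to be large, where $\varepsilon_0$ is a small absolute constant.

*A packing.* By (T1), at least half of the symmetric $J\times J$ sign matrices $\Omega$ have $\|\Omega\|\le5\sqrt J$. They have $\nu=J(J+1)/2$ free entries. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of all such sign matrices. Greedy selection thus gives $M\ge e^{J^2/16}/2$ matrices $\Theta=I/2+\Omega/(10\sqrt J)$ with
$$0\preceq\Theta\preceq I,\qquad\|\Theta-\Theta'\|_F^2\ge J/200\quad(\Theta\ne\Theta').$$

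*The hypotheses.* Let $\Phi$ consist of $J$ columns of a Hadamard matrix of order $q/2$. Let $\Xi$ be a $(q/2)\times J$ matrix of independent uniform signs. Put $b=\bar\lambda/m\le1/8$ and $\eta=\sqrt J/(100m)$, and note that $\eta\le a\le b$. Define
$$H_0=\begin{pmatrix}b\Phi\\0\end{pmatrix},\qquad H=\begin{pmatrix}\Phi(bI+\eta\Theta)\\a\,\Xi\,\Theta^{1/2}\end{pmatrix}.$$
The entries of $H$ are at most $\max\{b+\eta\sqrt J,a\sqrt J\}\le1/4$ in absolute value. Also,
$$2\Gamma=(bI+\eta\Theta)^2+a^2\Theta^{1/2}(2\Xi^\top\Xi/q)\Theta^{1/2}\succeq b^2I,$$
so all these models belong to the class.

In (4), the upper half contributes an exponent of at most $22m\eta^2(q/2)J$. For a row $\xi$ of $\Xi$ and an independent copy $\xi'$, we have $\mathbb Ee^{s\xi\Theta\xi'^\top}\le e^{s^2J/2}$. The lower half therefore contributes an exponent of at most $(q/2)(16ma^2)^2J/2$. Together, these give $\chi\le e^{J^2/200}$, and so $\sqrt{\chi/M}\le1/2$.

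*Separation.* Call $H$ typical if $\Xi$ satisfies the bound in (T3). Since $\eta^2\le a^2\sqrt{J/m}$, a typical $H$ satisfies
$$\|2\Gamma-b^2I-(2b\eta+a^2)\Theta\|\le Ca^2\sqrt{J/m}.$$
In particular, $\|\Gamma\|\le Cb^2$. For small $\varepsilon_0$, typical matrices $H,H'$ from different hypotheses also satisfy
$$\|\Gamma-\Gamma'\|_F\ge c(b\eta+a^2)\sqrt J.\tag{5}$$

Suppose that one output $\hat Y$ has loss below $\omega$ for both $H$ and $H'$. After padding and rotation, their displacement matrices satisfy $\|N-N'\|_F\le4\omega\sqrt J$. By (2), both have spectral norm at most $C\sqrt b$. Hence
$$8\|\Gamma-\Gamma'\|_F=\|(NN^\top)^2-(N'N'^\top)^2\|_F\le Cb^{3/2}\omega\sqrt J.$$
This contradicts (5) when $\omega$ is a small enough constant multiple of
$$(b\eta+a^2)b^{-3/2}\asymp\sqrt{K/(n\bar\lambda)}+\sqrt{K/\bar\lambda^3}.$$

For this $\omega$, let $\mathcal E_\Theta$ be the event that $\hat Y$ has loss below $\omega$ for some typical $H$ from hypothesis $\Theta$. These events are disjoint. By (3) and (T3), the average probability that the loss is at least $\omega$ exceeds $1/4$. $\square$

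#### 5.3.4 Proof of Part (c)

Part (b) covers bounded $K$, so let $J=\lfloor K/16\rfloor\le q$ be large. Replace the regulator–target edges by Gaussian weights with the same means and variance $1/16$.

We use moment matching (Cai and Low, 2011), with a change of measure from Wu and Yang (2016). Reducing a matrix problem to rank-one comparisons follows Thépaut and Verzelen (2021).

*Two priors.* Put $r=\lceil2\log_2J\rceil$ and $\rho=1/(7r)$, and let $f(y)=\rho/\sqrt y$ on $[\rho^2,1]$. Suppose that a polynomial $g$ of degree at most $r$ were uniformly within $1/8$ of $f$. The Markov brothers' inequality would give
$$|g'|\le\frac{2r^2}{1-\rho^2}\max|g|\le3r^2.$$
Then $1/4\le g(\rho^2)-g(4\rho^2)\le9/49$, which is false.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\nu_0,\nu_1$ on $[\rho^2,1]$ with equal moments up to order $r$ and with $\int f\,d(\nu_1-\nu_0)\ge1/4$. Define $\mu_i(dy)=(\rho^2/y)\,\nu_i(dy)$, placing the remaining mass at zero. The moments of $\mu_0$ and $\mu_1$ agree up to order $r$. The means $\bar\mu_i=\int\sqrt y\,d\mu_i=\rho\int f\,d\nu_i$ satisfy
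$$0\le\bar\mu_i\le\rho,\qquad\bar\mu_1-\bar\mu_0\ge\rho/4.$$

Let $J'=\lfloor\varepsilon_0J\rfloor$. Under hypothesis $i\in\{0,1\}$, take
$$H=\frac a{\sqrt J}\sum_{j=1}^{J'}\sqrt{y_j}\,\xi_j\zeta_j^\top,$$
where $y_j\sim\mu_i$, the vectors $\xi_j\in\{\pm1\}^q$ and $\zeta_j\in\{\pm1\}^J$ are uniform, and all are independent. The entries of $H$ are at most $a\sqrt J\le1/4$ in absolute value.

*Indistinguishability.* Relative to $H=0$, the likelihood ratios of $H$ and $H'$ have inner product $e^{64m\langle H,H'\rangle}$. Consider first a single summand. Let $\mathcal L_0,\mathcal L_1$ be its two mixture likelihood ratios, and put $s=64ma^2/J$. Expanding the exponential,
$$\mathbb E_0(\mathcal L_1-\mathcal L_0)^2=\sum_{l>r}\frac{s^{2l}}{(2l)!}\Big(\int y^l\,d(\mu_1-\mu_0)\Big)^2\,\mathbb E\langle\xi,\xi'\rangle^{2l}\,\mathbb E\langle\zeta,\zeta'\rangle^{2l}.$$
The two expectations are at most $(2l-1)!!\,q^l$ and $(2l-1)!!\,J^l$. Since $((2l-1)!!)^2\le(2l)!$ and $s^2qJ\le1/4$, the sum is at most $4^{-r}$.

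The total variation distance for one summand is thus at most $2^{-r}$. The noise is additive, so adding the other independent summands cannot increase this distance. Changing the priors one summand at a time bounds the distance between the two hypotheses by $J2^{-r}\le1/J$.

*Separation.* Let $\Xi$ and $Z$ have columns $\xi_j$ and $\zeta_j$. Put $\Lambda=\operatorname{diag}(\sqrt{y_j})$ and $V=Z\Lambda Z^\top/J$. Then
$$\Gamma=a^2Z\Lambda(\Xi^\top\Xi/q)\Lambda Z^\top/J,\qquad V^2=Z\Lambda(Z^\top Z/J)\Lambda Z^\top/J.$$
For small $\varepsilon_0$ and large $J$, (T3) and Chebyshev's inequality give the following with probability at least $0.9$. Both $\Xi^\top\Xi/q$ and $Z^\top Z/J$ are within $10^{-3}$ of the identity, and the average of the $\sqrt{y_j}$ is within $\rho/100$ of $\bar\mu_i$.

On this event, operator monotonicity of the square root gives $0.99\,aV\preceq\Gamma^{1/2}\preceq1.01\,aV$. We also have $V_{11}=\sum_j\sqrt{y_j}/J$. By (2), the disparity $\delta$ of a target satisfies
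$$\Big|\frac{J\delta^2}{\sqrt8\,aJ'}-\bar\mu_i\Big|\le\frac\rho{40}.$$
The ranges of $\delta$ under the two hypotheses are therefore separated by at least
$$c\sqrt{a\rho}\asymp K^{1/8}n^{-3/8}/\sqrt{\log K}.$$
Place the reference disparity midway between them. Under one of the hypotheses, a fixed target and a fixed reference node are wrongly ordered, with this margin, with probability at least $(1-1/J)/2-0.1\ge1/4$. $\square$

### 5.4 Proof of Theorem 3

*The example.* Let $m=2\lfloor n/6\rfloor$. Divide the nodes into groups I, II and III, of sizes $n-2m$, $m$ and $m$, with no edges between groups. Put
$$t=2\max\{\lambda,\sqrt{n\log n}\}/m=o(1).$$
On group III, let $e=\mathbf 1/\sqrt m$, and let $f\perp e$ have entries $\pm1/\sqrt m$. The two mean matrices are $\frac m2(e\pm tf)(e\pm tf)^\top$. We add independent Gaussian orthogonal ensemble noise with off-diagonal variance $1/32$.

The unfolded mean of this group has left singular vectors $e$ and $f$, with singular values
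$$\sigma_1=m\sqrt{(1+t^2)/2},\qquad\sigma_2=t\sigma_1\ge\lambda.$$
The difference of the two means is $mt(ef^\top+fe^\top)$. Every node of group III thus moves by $x_j=t\sqrt{m/\sigma_j}$ in absolute value in coordinate $j\in\{1,2\}$. Its disparity is $\delta=(x_1^2+x_2^2)^{1/2}$, where $x_1=\sqrt t\,x_2$ and $\delta\asymp x_2\asymp\sqrt t$.

Let $\gamma=\sqrt{\log n/\sigma_2}$. This has the order stated in the theorem, and $\gamma\le C\delta$.

Groups I and II serve as noise-free benchmarks. Their weights are constant within each graph and equal $(1,p_1)$ and $(3/4,p_2)$ in the two graphs, respectively. Choose $p_1<1$ so that group I has disparity $\delta/2$. Choose $p_2<3/4$ so that group II has disparity $\delta+c_0\gamma$, for the constant $c_0$ found below. Then $p_1\to1$ and $p_2\to3/4$, and Assumptions 1–3 hold.

All remaining statements hold with probability tending to one. The noise has norm $O(\sqrt n)=o(\sigma_2)$. The first four UASE coordinates therefore come from groups I, II, III and III, in that order.

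*The estimated displacements.* Restrict attention to group III. Let $\hat u_j$ and $\hat\sigma_j$ be its empirical left singular vectors and singular values, with signs chosen to agree with $e$ and $f$. The estimated displacement in coordinate $j$ is $\hat x_j=(A_1-A_2)\hat u_j/\sqrt{\hat\sigma_j}$. The inequalities of Weyl and Wedin give
$$|\hat\sigma_j-\sigma_j|\le C\sqrt n,\qquad\|\hat u_1-e\|\le C/\sqrt n,\qquad\|\hat u_2-f\|\le C\sqrt n/\sigma_2=o(1).$$

Write $G=E_1-E_2$. The entries of $Ge$ are $O(\sqrt{\log n})$, and the rows of $A_1-A_2$ have norm $O(\sqrt n)$. Uniformly in $i$, it follows that
$$|\hat x_{1i}|=x_1+O(\sqrt{\log n/n})=x_1+O(\sqrt t\,\gamma).\tag{6}$$

Let $\Pi$ project onto the span of $e$ and $f$. The vector $\Pi(A_1-A_2)\hat u_2$ is within $O(\sqrt n)$ of $mte$. Since it lies in this span, all its entries equal $t\sqrt m+O(1)$.

The remaining part of $(A_1-A_2)\hat u_2$ is $w=(I-\Pi)G\hat u_2$, and
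$$\|w\|\ge\|(I-\Pi)Gf\|-o(\sqrt n)\ge c\sqrt n.$$
The joint law of the two graphs is invariant under conjugation by orthogonal matrices that fix $e$ and $f$. Hence $w/\|w\|$ has the law of $(I-\Pi)g/\|(I-\Pi)g\|$ for a standard Gaussian vector $g$. Some node $i_*$ therefore has $w_{i_*}\ge c\sqrt{\log n}$.

Replacing $\hat\sigma_2$ by $\sigma_2$ changes $t\sqrt{m/\hat\sigma_2}$ by only $O(\sigma_2^{-1/2})=o(\gamma)$. Thus $\hat x_{2i_*}\ge x_2+c\gamma$. Combining this with (6) and Cauchy–Schwarz,
$$\big(\hat x_{1i_*}^2+\hat x_{2i_*}^2\big)^{1/2}\ge\frac{|\hat x_{1i_*}|x_1+\hat x_{2i_*}x_2}{\delta}\ge\delta+(c-Ct)\gamma\frac{x_2}\delta\ge\delta+2c_0\gamma,$$
where $c_0>0$ is an absolute constant.

*The rankings.* For $d\le3$, group I has estimated disparity exactly $\delta/2$. By (6), every node of group III has estimated disparity $o(\delta)$. These groups are wrongly ordered, so $L_{\rm rank}\ge\delta/2\ge c\gamma$.

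For $d\ge4$, further coordinates can only increase a Euclidean distance. Node $i_*$ is therefore ranked before group II, whose disparity $\delta+c_0\gamma$ is estimated exactly. Hence $L_{\rm rank}\ge c_0\gamma$.

Finally, the two embeddings of a node in group II are positively proportional, so their cosine distance is zero. No cosine ranking with $d\ge4$ places group II above $i_*$, and every such Euclidean ranking places it strictly below. The Borda consensus makes the same error. $\square$

## References

J. Arroyo, A. Athreya, J. Cape, G. Chen, C. E. Priebe, and J. T. Vogelstein. 2021. Inference for multiple heterogeneous networks with a common invariant subspace. *Journal of Machine Learning Research* 22.

A. S. Bandeira and R. van Handel. 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.

R. Brahma, J. Agterberg, and Y. Chen. 2026. Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

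T. T. Cai and M. G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

I. Gallagher, A. Jones, and P. Rubin-Delanchy. 2021. Spectral embedding for dynamic networks with stability guarantees. *Advances in Neural Information Processing Systems* 34.

A. Jones and P. Rubin-Delanchy. 2020. The multilayer random dot product graph. arXiv:2007.10455.

J. Lei and K. Z. Lin. 2023. Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* 118.

P. Mandros, I. Gallagher, V. Fanfani, C. Chen, J. Fischer, A. Ismail, L. Hsu, E. Saha, D. K. DeConti, and J. Quackenbush. Large scale and stable graph differential analysis via multi-layer node embeddings and ranking. Preprint.

R. Taing and K. Levin. 2026. On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

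S. Thépaut and N. Verzelen. 2021. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

Y. Wu and P. Yang. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

H. Yan and K. Levin. 2023. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.

A. R. Zhang, T. T. Cai, and Y. Wu. 2022. Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics* 50.

R. Zheng. 2025. Detection and estimation of vertex-wise latent position shifts across networks. arXiv:2502.01947.
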